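# Maximal Complementarity of Interior Limit Points for Nonmonotone Affine Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Güler and Ye, interior iterates with comparable complementarity products can approach only maximally complementary solutions of a monotone linear complementarity problem. We determine all matrices for which this conclusion holds in every box-constrained problem. Up to a permutation, they are the direct sums of a sufficient matrix and the negative of a column sufficient matrix. Convexity of the solution sets is therefore neither necessary nor sufficient. For a strictly feasible problem with a row sufficient matrix, whose solution set may be nonconvex, we show that almost every weighted trajectory ends at a solution with inclusion-maximal support, and that every such solution ends some trajectory. The proofs compare the singular and the C-singular inequalities of Pang and Fukushima.

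**Keywords.** Maximal complementarity, interior trajectories, sufficient matrices, tangent cones.

**AMS Subject Classification.** 90C33, 90C51

## 1 Introduction

The object of this study is the complementarity system

$$0\le G(z)\perp H(z)\ge 0, \tag{1}$$

where $G,H:\Re^N\to\Re^m$ are affine. Linear complementarity problems (LCPs) have this form, and so do the equilibrium constraints of an affine mathematical program with equilibrium constraints (MPEC). We denote the solution set by $\mathcal F$ and the componentwise product by $\circ$.

The *support* of a solution is the set of those $2m$ inequalities that it satisfies strictly. A solution is *maximally complementary* if its support has the largest possible cardinality. We call it *locally maximal* if no solution has a support that properly contains its own. When $\mathcal F$ is convex, the two notions agree, and all such solutions have the same support.

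A point is *strictly feasible* if $G(z)>0$ and $H(z)>0$. A sequence $\{z^\nu\}$ of such points is *central* if, for some $\delta>0$,

$$\tau_\nu\equiv G(z^\nu)^TH(z^\nu)\to0\quad\text{and}\quad G_i(z^\nu)H_i(z^\nu)\ge\delta\tau_\nu,\quad\forall\, i,\nu .$$

An accumulation point of a central sequence is a *central limit*. The basic examples come from the *trajectory* with weight vector $\omega>0$, which consists of the strictly feasible points satisfying

$$G(z)\circ H(z)=\tau\omega,\qquad\tau>0. \tag{2}$$

Güler and Ye [8] proved that central limits of monotone problems are maximally complementary. Maximal complementarity of the limit of the central path is also known for $P_*$-matrices [9], which are exactly the sufficient matrices [14]. All these problems have convex solution sets. Existence and convergence of trajectories have been studied more broadly; see [10] for $P_0$-matrices and [2] for nonconvex polynomial optimization.

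Pang and Fukushima [11] brought maximal complementarity into MPEC theory. They classify the degenerate inequalities at a feasible point in two ways. The *singular* inequalities can be found by linear programming. The *C-singular* inequalities govern the convexity of the tangent cone, but appear to require enumeration. Their paper ends by observing that, for a convex solution set, one maximally complementary solution reveals all the C-singular inequalities, and it refers to interior point methods for computing such a solution.

This suggests a question that we have not seen posed: *which property of the data makes interior point methods find maximally complementary solutions?* It is not convexity. For box-constrained LCPs we obtain a complete answer, which is a converse of the Güler–Ye theorem (Theorem 3). We also prove a local, almost-everywhere version of that theorem for strictly feasible LCPs with row sufficient matrices (Theorem 4). Along the way, we show that an exact duality between the two classifications of [11] characterizes the sufficient matrices (Theorem 2).

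## 2 The Relaxed Cone Approach

Let $P$ and $Q$ be the Jacobian matrices of $G$ and $H$. For $z^*\in\mathcal F$, write

$$\alpha\equiv\{i:G_i(z^*)=0<H_i(z^*)\},\quad \beta\equiv\{i:G_i(z^*)=0=H_i(z^*)\},\quad \gamma\equiv\{i:G_i(z^*)>0=H_i(z^*)\}.$$

The relaxed cone and the tangent cone at $z^*$ are

$$\mathcal T_{\rm R}\equiv\{d:(Pd)_\alpha=0,\ (Qd)_\gamma=0,\ (Pd)_\beta\ge0,\ (Qd)_\beta\ge0\},\qquad \mathcal T\equiv\{d\in\mathcal T_{\rm R}:Pd\circ Qd=0\}.$$

Both depend only on the support of $z^*$. As in [11], one of the $2|\beta|$ inequalities above is *nonsingular* if it is strict somewhere on $\mathcal T_{\rm R}$, and *C-nonsingular* if it is strict somewhere on $\mathcal T$. Otherwise it is singular or C-singular, respectively. The sets $\beta_{\rm G}$ and $\beta_{\rm H}$ index the nonsingular $G$- and $H$-inequalities, and $\beta_{\rm CG}$ and $\beta_{\rm CH}$ index the C-nonsingular ones.

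If $d\in\mathcal T$, then $z^*+sd\in\mathcal F$ for small $s>0$. If the support of a solution $z$ contains that of $z^*$, then $z-z^*\in\mathcal T$. Hence

$$z^*\text{ is locally maximal}\iff\beta_{\rm CG}=\beta_{\rm CH}=\emptyset. \tag{3}$$

Central limits are described by the other classification.

**Proposition 1** *Suppose that (1) has a strictly feasible point $z^0$. A solution $z^*$ is a central limit if and only if $\beta_{\rm G}=\beta_{\rm H}=\beta$.*

**Proof.** Let a central sequence converge to $z^*$. Then $G_\alpha(z^\nu)$ and $H_\gamma(z^\nu)$ are $O(\tau_\nu)$, whereas $G_i(z^\nu)/\tau_\nu$ and $H_i(z^\nu)/\tau_\nu$ tend to infinity for $i\in\beta$. Projecting $z^\nu-z^*$ onto the subspace

$$V\equiv\{d:(Pd)_\alpha=0,\ (Qd)_\gamma=0\}$$

changes it by $O(\tau_\nu)$. For large $\nu$, the projection $d$ therefore satisfies $(Pd)_\beta>0$ and $(Qd)_\beta>0$.

Conversely, if no inequality is singular, a sum of vectors in $\mathcal T_{\rm R}$ gives such a $d$. The point $z^*+sd+s^2(z^0-z^*)$ is strictly feasible for small $s>0$. Each of its complementarity products, divided by $s^2$, has a positive limit as $s\downarrow0$. Q.E.D.

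We shall apply this mainly to two problems associated with a matrix $M\in\Re^{n\times n}$. The first is ${\rm LCP}(q,M)$, where $G(z)=z$ and $H(z)=Mz+q$. The second is the *box problem*

$$0\le x-l\perp Mx+q+y\ge0,\qquad 0\le y\perp u-x\ge0, \tag{4}$$

with finite bounds $l<u$. It is a strictly feasible LCP in $(x-l,y)$, with matrix

$$\widehat M\equiv\begin{pmatrix}M&I\\-I&0\end{pmatrix}.$$

Every box problem has a central limit. To see this, write $w\equiv Mx+q$. The function $\xi\mapsto\tau/(\xi-l_i)-\tau/(u_i-\xi)$ maps $(l_i,u_i)$ homeomorphically onto $\Re$. By Brouwer's theorem, there is an $x$ at which these functions equal $w_i$ for all $i$. With $y_i\equiv\tau/(u_i-x_i)$, all products in (4) equal $\tau$. These points stay bounded as $\tau\downarrow0$, because one of $y_i$ and $w_i+y_i$ is at most $2\tau/(u_i-l_i)$.

A solution of (4) is determined by $x$. Its *pattern* consists of the following data:

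- the set $I_0$ of indices where $x_i$ is at a bound and $w_i\ne0$;
- the set $I_1$ of indices where $l_i<x_i<u_i$;
- the set $J$ of the remaining indices, with signs $\sigma_i=1$ if $x_i=l_i$ and $\sigma_i=-1$ if $x_i=u_i$.

The support has $2n-|J|$ elements. After the $y$-component is eliminated, the relaxed cone becomes

$$d_{I_0}=0,\qquad (Md)_{I_1}=0,\qquad \sigma_id_i\ge0,\quad\sigma_i(Md)_i\ge0,\quad i\in J, \tag{5}$$

where the two inequalities for each $i\in J$ form a degenerate pair. Every pattern occurs at $x=0$ for the following *standard data*. For $i\in I_0$, take the interval $[0,1]$ and $q_i=1$. For $i\in I_1$, take $[-1,1]$ and $q_i=0$. For $i\in J$, take the interval with endpoints $0$ and $\sigma_i$, and $q_i=0$.

The matrix $M$ is *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. It is a $P_0$-*matrix* if its principal minors are nonnegative. We use three known facts.

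**(F1)** Row sufficient and column sufficient matrices are $P_0$-matrices. An LCP with a column sufficient matrix has a convex solution set [6].

**(F2)** $M$ is a $P_0$-matrix if and only if no $x\ne0$ satisfies $x_i(Mx)_i<0$ for all $i$ with $x_i\ne0$ [5, Theorem 3.4.2].

**(F3)** If $M$ is a $P_0$-matrix and ${\rm LCP}(0,M)$ has only the zero solution, then ${\rm LCP}(q,M)$ is solvable for every $q$ [1].

For $\hat x=(x,y)$, the two halves of $\hat x\circ\widehat M\hat x$ add up to $x\circ Mx$, and likewise for the transposes. Thus $\widehat M$ inherits column sufficiency and row sufficiency from $M$.

We address three questions.

(I) How are the singular and the C-singular inequalities related?

(II) For which matrices is every central limit of every box problem maximally complementary?

(III) What do trajectories find when $M$ is only row sufficient?

Two examples indicate what to expect.

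**Example 1.** Consider ${\rm LCP}(0,M)$ with the column sufficient matrix $M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$. Its solution set is the ray $\{(t,0):t\ge0\}$. Along a central sequence, $z_1z_2$ and $z_2^2$ are comparable and tend to zero. Hence the only central limit is the origin, which is the only solution that is not maximally complementary.

**Example 2.** Consider (4) on $[0,2]^2\times[-1,1]$, with $q=0$ and the row sufficient matrix

$$M=\begin{pmatrix}1&0&1\\-1&1&0\\0&0&0\end{pmatrix}.$$

The solution set is given by $x_1=x_2=\max(0,-x_3)$. It is the nonconvex feasible region of an MPEC with first-level variable $x_3$. The solutions with $-1<x_3<0$ are maximally complementary. Those with $0<x_3<1$ are only locally maximal, and the origin is not even that. Along the trajectory (2), $x_3=(\omega_3-\omega_6)/(\omega_3+\omega_6)$. The limit is therefore locally maximal except when $\omega_3=\omega_6$.

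## 3 Main Results

We begin with a hypothesis on the general system (1). Like assumption (A3) of [11], it restricts the signs in a linear dependence among the gradients.

**(R)** If $P^T\lambda+Q^T\mu=0$ and $\lambda\circ\mu\ge0$, then $\lambda\circ\mu=0$.

For ${\rm LCP}(q,M)$, this is row sufficiency of $M$; see [7] for related conditions on extended LCPs. It also holds for equilibrium constraints $0\le y\perp My+Ax+q\ge0$ with $x$ free and $M$ row sufficient. The next proof adapts the quadratic programming argument of [6].

**Theorem 1** *Under (R), every solution of (1) satisfies*

$$\beta\setminus\beta_{\rm H}\subseteq\beta_{\rm CG}\quad\text{and}\quad\beta\setminus\beta_{\rm G}\subseteq\beta_{\rm CH}. \tag{6}$$

*If, in addition, (1) has a strictly feasible point, then every locally maximal solution is a central limit.*

**Proof.** In this proof, a *dependence* is a pair $(\lambda,\mu)$ with $P^T\lambda+Q^T\mu=0$, $\lambda_\gamma=0$ and $\mu_\alpha=0$. Let $i\in\beta\setminus\beta_{\rm H}$. Farkas' lemma gives a dependence $(\lambda^0,\mu^0)$ that is nonnegative on $\beta$ and has $\mu_i^0>0$. By (R), $\lambda^0\circ\mu^0=0$. Moreover $i\in\beta_{\rm G}$, since otherwise adding the corresponding dependence for $G_i$ would contradict (R).

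The quadratic program

$$\text{minimize }(Pd)_\beta^T(Qd)_\beta\quad\text{subject to }d\in\mathcal T_{\rm R},\ (Pd)_i=1$$

is thus feasible and bounded below. By the Frank–Wolfe theorem, it has a solution $d$. Put $g\equiv(Pd)_\beta$ and $h\equiv(Qd)_\beta$. The optimality conditions give a dependence with

$$\lambda_\beta=h-r-\theta e_i,\qquad\mu_\beta=g-t,\qquad r,t\ge0,\qquad r\circ g=t\circ h=0,$$

where $e_i$ is a unit vector. Applying this dependence to $d$ yields $\theta=2g^Th\ge0$.

Consider the componentwise products of the dependence $(\lambda-\rho\lambda^0,\mu-\rho\mu^0)$ for large $\rho$. They vanish outside $\beta$. For $j\in\beta$ there are three cases.

- If $\lambda^0_j=\mu_j^0=0$, the product is $g_jh_j+r_jt_j\ge0$.
- If $\mu_j^0>0$, applying $(\lambda^0,\mu^0)$ to $d$ gives $h_j=0$. The first factor is then nonpositive and the second is negative. For $j=i$, the first factor is at most $-\theta$.
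- If $\lambda_j^0>0$, the product is nonnegative by the symmetric argument.

By (R), all these products vanish. Hence $\theta=0$, so $d\in\mathcal T$ and $i\in\beta_{\rm CG}$. The second inclusion is symmetric. The last assertion follows from (3), (6) and Proposition 1. Q.E.D.

From now on we work with a square matrix $M$. The linear forms $x\mapsto x_i$ and $x\mapsto(Mx)_i$ make up the $i$th *pair*, and each is the *partner* of the other. We regard them as $2n$ labelled forms, even if some coincide. A *complementary basis* $(b_1,\dots,b_n)$ is a linearly independent choice of one form from each pair. A vector $a$ is *complementary* if $a\circ Ma=0$. We also write

$$[a,x]\equiv a\circ Mx+x\circ Ma .$$

The following lemmas are close in spirit to the pivotal descriptions of sufficiency in [4]. We prove them directly.

**Lemma 1** *Let $M$ be a $P_0$-matrix with a complementary basis $(b_i)$. If for every $i$ either $x_i(Mx)_i<0$ or $b_i(x)=0$, then $x=0$.*

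**Proof.** For each $i$, choose a convex combination of the two forms of the pair that vanishes at $x$. Use positive coefficients if $x_i(Mx)_i<0$, and use $b_i$ otherwise. By multilinearity, the determinant of the chosen forms is a convex combination of principal minors of $M$, including the empty minor $1$. The nonzero minor corresponding to $(b_i)$ has positive weight. The determinant is therefore positive. Q.E.D.

**Lemma 2** *Let $M$ be row sufficient.*

*(a) Given one form $f_i$ from each pair $i$ in a set $S$, there is a complementary basis such that all $f_i$ lie in the span of $\{b_j:j\in S\}$.*

*(b) Let $a\ne0$ be complementary, and let $S\equiv\{i:(a_i,(Ma)_i)\ne0\}$. No vector $x$ satisfies $[a,x]_S>0$.*

*(c) If $M$ is sufficient and $a$ is complementary, then $[a,x]\ge0$ implies $[a,x]=0$.*

**Proof.** For (a), start with a maximal independent subfamily of the $f_i$, and treat the unrepresented pairs one at a time. If both forms of such a pair $i$ lay in the span of the current family, so would their sum. This would give a dependence with $\lambda\circ\mu=e_i$, contrary to (R). Hence one of the two forms can be added.

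For (b) and (c), we may assume $a\neq0$ and $[a,x]\ge0$. For $i\in S$, let $f_i$ be the form that vanishes at $a$, and let $\bar f_i$ be its partner. Then $[a,x]_i=\bar f_i(a)f_i(x)$. Take the basis from (a), and define $x'$ by $b_j(x')=b_j(x)$ for $j\in S$ and $b_j(x')=0$ otherwise. The vector $v\equiv x'-\rho a$ satisfies $b_j(v)=0$ for $j\notin S$, and

$$v_i(Mv)_i=f_i(x)\bar f_i(x')-\rho\,[a,x]_i,\qquad i\in S.$$

For large $\rho$, the vector $v\circ Mv$ is thus negative where $[a,x]$ is positive, and zero elsewhere. Now (b) follows from Lemma 1, and (c) from column sufficiency. Q.E.D.

The next condition passes from $M$ to $-M$ and to all principal submatrices.

**(C)** If $a$ and $a'$ are complementary and $[a,a']\ge0$, then $[a,a']=0$.

Replacing $a'$ by $-a'$ gives the same implication with $\le$ in place of $\ge$.

**Lemma 3** *(a) If (C) fails, then some box problem has a solution with $\beta\ne\emptyset$ at which all $2|\beta|$ inequalities are C-nonsingular.*

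*(b) Suppose that (C) holds and $M$ is not column sufficient. Then $M$ is not a $P_0$-matrix, and there is an $x$ such that $x\circ Mx$ has exactly one nonzero entry, which is negative.*

**Proof.** (a) Let $a,a'$ violate (C), and let $J\equiv\{i:[a,a']_i>0\}$. For $i\notin J$, some form of the $i$th pair vanishes at both vectors; assign $i$ to $I_0$ or $I_1$ accordingly. For $i\in J$, one form is nonzero at $a$ and its partner is nonzero at $a'$, and these two values have a common sign $\sigma_i$. For this pattern, both vectors satisfy (5) and are tangent vectors. Each inequality in (5) is strict at one of them.

(b) Among the vectors with $0\ne x\circ Mx\le0$, choose one for which $J\equiv\{i:x_i(Mx)_i<0\}$ is smallest. Subject to this, let as many forms as possible vanish at $x$. Let $X$ consist of the forms that vanish at $x$, together with both forms of each pair in $J$.

The family $X$ spans the dual space. Otherwise it annihilates some $h\ne0$, and subtracting a suitable multiple of $h$ from $x$ makes one more form vanish without changing $x\circ Mx$.

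Take a minimal spanning subfamily $B$ of $X$ that meets every pair. Suppose that $B$ contains both forms of some pair. Removing either one leaves a family that annihilates a nonzero vector; call these vectors $a$ and $a'$. They are complementary, and $[a,a']$ has exactly one nonzero entry, contrary to (C). Thus $B$ is a complementary basis $(b_i)$, and $b_i(x)=0$ for $i\notin J$. By Lemma 1, $M$ is not a $P_0$-matrix.

In the $|J|$-dimensional space $\{v:b_i(v)=0,\ i\notin J\}$, consider the cone on which each form of each pair in $J$ is zero or has the sign that it has at $x$. This cone is pointed and has $x$ in its interior. If $|J|\ge2$, a chord through $x$ in a compact cross-section expresses $x$ as a sum $a+a'$ of two boundary points. By the minimality of $J$, both are complementary. Then $[a,a']=x\circ Mx$ contradicts (C). Hence $|J|=1$. Q.E.D.

We can now answer question (I) for square matrices.

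**Theorem 2** *The following statements are equivalent:*

*(i) $M$ is row sufficient;*

*(ii) the inclusions (6) hold at every solution of every box problem with matrix $M$;*

*(iii) every locally maximal solution of every such problem is a central limit.*

*Moreover, $M$ is sufficient if and only if*

$$\beta_{\rm CG}=\beta\setminus\beta_{\rm H}\quad\text{and}\quad\beta_{\rm CH}=\beta\setminus\beta_{\rm G} \tag{7}$$

*at every solution of every such problem. In that case (7) also holds at every solution of every ${\rm LCP}(q,M)$.*

**Proof.** Theorem 1, applied to $\widehat M$, gives (i) $\Rightarrow$ (ii). Proposition 1 and (3) give (ii) $\Rightarrow$ (iii).

Suppose that (i) fails. Then there are $\lambda,\mu$ with $\l+M^T\mu=0$ and $0\ne\lambda\circ\mu\ge0$. Let $J\equiv\{i:\lambda_i\mu_i>0\}$, and let $\sigma_i$ be the sign of $\mu_i$. Put $i\notin J$ in $I_0$ if $\mu_i=0$, and in $I_1$ otherwise. Every $d$ satisfying (5) has

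$$0=\lambda^Td+\mu^TMd=\sum_{i\in J}\big(\lambda_id_i+\mu_i(Md)_i\big),$$

and all terms on the right are nonnegative. Hence all inequalities in (5) are singular. A solution with this pattern is locally maximal by (3), but it is not a central limit by Proposition 1. Thus (iii) fails.

Next let $M$ be sufficient, and consider a solution of ${\rm LCP}(q,M)$. For $a\in\mathcal T$ and $d\in\mathcal T_{\rm R}$ we have $[a,d]\ge0$, so $[a,d]=0$ by Lemma 2(c). The partner of a C-nonsingular inequality is therefore singular. Together with (6), this proves (7). The same argument applies to $\widehat M$.

Conversely, let (7) hold for all box problems. Then $M$ is row sufficient by the first part, so it is a $P_0$-matrix. It satisfies (C) by Lemma 3(a), and is therefore column sufficient by Lemma 3(b). Q.E.D.

For a skew-symmetric matrix at $z^*=q=0$, (7) is Tucker's theorem [13]. For any sufficient matrix, (7) removes the need for enumeration. Given one solution, the $2|\beta|$ linear programs that find its singular inequalities also determine, by convexity, the maximal support of the whole solution set. Pivoting methods for the latter task appear in [3].

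The theorem also shows that the behavior in Example 1 occurs for every column sufficient matrix that is not sufficient.

**Corollary 1** *Let $M$ be column sufficient. If $M$ is row sufficient, then every central limit of every LCP or box problem with matrix $M$ is maximally complementary. Otherwise, there is a box problem none of whose central limits is maximally complementary.*

**Proof.** In the first case, central limits are locally maximal by Proposition 1, (7) and (3), and the solution set is convex. In the second case, Theorem 2 gives a locally maximal solution that is not a central limit. By convexity, all maximally complementary solutions have the same support as this one. By Proposition 1, none of them is a central limit. Q.E.D.

### A converse of the Güler–Ye theorem

We now answer question (II), with no assumption on the matrix.

**Theorem 3** *For $M\in\Re^{n\times n}$, the following statements are equivalent:*

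*(i) every central limit of every box problem with matrix $M$ is maximally complementary;*

*(ii) after a simultaneous permutation of its rows and columns,*

$$M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},$$

*where $M_1$ is sufficient and $-M_2$ is column sufficient. Either block may be absent.*

*Under (ii), every central limit of every ${\rm LCP}(q,M)$ is maximally complementary as well.*

The two blocks will be located with the help of the next lemma. Call $x$ *reversing* if $x_i(Mx)_i<0$ whenever $x_i\ne0$, and *preserving* if $x_i(Mx)_i>0$ whenever $x_i\ne0$. The zero vector is both. Write ${\rm supp}\,x\equiv\{i:x_i\ne0\}$.

**Lemma 4** *(a) Let $x$ be reversing, and suppose that $M_{kj}\ne0$ for some $j\in{\rm supp}\,x$ and $k\notin{\rm supp}\,x$. Then some reversing vector has support $({\rm supp}\,x)\cup\{k\}$.*

*(b) There is a reversing vector whose support $S^-$ contains the support of every reversing vector. Moreover, $M_{kj}=0$ for $j\in S^-$ and $k\notin S^-$.*

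*The same statements hold for preserving vectors, with a set $S^+$.*

**Proof.** For (a), perturb $x$ slightly on its support so that $(Mx)_k\ne0$. Then give $x_k$ a sufficiently small value of the opposite sign.

For (b), take a reversing $x$ with inclusion-maximal support $S^-$. The assertion about $M_{kj}$ follows from (a), so both $x$ and $Mx$ vanish outside $S^-$. If $x'$ is reversing, then for small $\varepsilon>0$ the vector $x+\varepsilon x'$ is reversing, with support $S^-\cup{\rm supp}\,x'$. Hence ${\rm supp}\,x'\subseteq S^-$.

For preserving vectors, replace $M$ by $-M$. Q.E.D.

**Proof of Theorem 3.** (ii) $\Rightarrow$ (i). An LCP or box problem with matrix $M$ splits into two independent problems, and a central sequence restricts to a central sequence for each. Corollary 1 covers the first problem. At a central limit of the second, Proposition 1 gives a vector $d$ such that $d\circ M_2d$ is positive at the degenerate indices and zero elsewhere. Since $-M_2$ is column sufficient, there are no degenerate indices. Both parts of the limit are thus maximally complementary, and so is the limit itself.

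(i) $\Rightarrow$ (ii). The solution described in Lemma 3(a) would be a central limit that is not locally maximal. Hence (C) holds. We proceed in three steps.

*Step 1: the sets $S^+$ and $S^-$ are disjoint.* Suppose that they meet. We first find a vector $d$ such that

$$d\circ Md\ge0,\quad\text{and}\quad d_k(Md)_k>0\ \text{ for exactly one }k\in S^-. \tag{8}$$

Write a preserving vector with support $S^+$ as $d'+d''$, where $d'$ has support $S^+\setminus S^-$ and $d''$ has support $S^+\cap S^-$. By Lemma 4(b), $Md''$ vanishes outside $S^-$, so $d'$ is preserving.

If $M_{kj}\ne0$ for some $k\in S^-$ and $j\in S^+\setminus S^-$, then Lemma 4(a), applied to $d'$, gives (8). Otherwise $Md'$ vanishes on $S^-$, and $d''$ is a nonzero preserving vector. Then $-M_{S^-S^-}$ is not column sufficient. Applying Lemma 3(b) to this matrix and extending the resulting vector by zeros again gives (8).

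Let $v$ be reversing with support $S^-$, with its sign chosen so that $d_kv_k>0$. Define a pattern by

$$J\equiv\{i:d_i(Md)_i>0\},\qquad\sigma_i\equiv{\rm sign}\,d_i,\qquad I_0\equiv\{i:d_i=0\},$$

with $I_1$ the set of remaining indices. Use the standard data for $i\notin S^-$. For $i\in S^-$, use the following data.

| index | endpoints of $[l_i,u_i]$ | $q_i$ |
|---|---|---|
| $i=k$ | $0$ and $v_i$ | $0$ |
| $i\in I_1$ | $-v_i$ and $v_i$ | $0$ |
| $i\in I_0$ | $0$ and $v_i$ | $-(Mv)_i/2$ |

Then $x=0$ is a solution with the given pattern. The vector $d$ satisfies (5) with all inequalities strict, so this solution is a central limit.

For $i\in S^-$, the number $v_i$ is the upper bound if it is positive and the lower bound if it is negative. In either case, $(Mv+q)_i$ has the sign opposite to that of $v_i$. Outside $S^-$, both $v$ and $Mv$ vanish. Therefore $x=v$ is also a solution, and its set of degenerate indices is $J\setminus\{k\}$. This contradicts (i).

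*Step 2: no nonzero entry of $M$ links $S^+$ with its complement.* By Lemma 4(b), it suffices to exclude $M_{kj}\ne0$ with $k\in S^+$ and $j\notin S^+$. Suppose that such an entry exists. Since $k\notin S^-$ by Step 1, Lemma 4(b) gives $j\notin S^-$. Thus $e_j$ is neither preserving nor reversing, which means that $M_{jj}=0$. Lemma 4(b) also gives $M_{jk}=0$. Consequently,

$$a\equiv e_j\quad\text{and}\quad a'\equiv M_{kj}e_k-M_{kk}e_j$$

are complementary, and $[a,a']=M_{kj}^2e_k$. This contradicts (C).

*Step 3: the blocks.* Let $M_1$ be the block indexed by $S^+$, and let $M_2$ be the other block. By Step 1, $M_1$ has no nonzero reversing vector. By the definition of $S^+$, $M_2$ has no nonzero preserving vector. Hence $M_1$ and $-M_2$ are $P_0$-matrices by (F2), and they are column sufficient by Lemma 3(b).

Suppose that $M_1$ is not row sufficient. Since box problems have central limits, Corollary 1 gives a box problem for $M_1$ with a central limit that is not maximally complementary. Combine it with a box problem for $M_2$ and a solution of that problem with $J=\emptyset$. By Proposition 1, the combined solution is a central limit, and it violates (i). Thus $M_1$ is sufficient. Q.E.D.

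A symmetric matrix is column sufficient exactly when it is positive semidefinite. For the optimality systems of box-constrained quadratic programs, statement (i) therefore holds if and only if the quadratic form is the sum of a convex form and a concave form in disjoint groups of variables.

The upper bounds are needed for the implication (i) $\Rightarrow$ (ii). The matrix $\begin{pmatrix}0&-1\\0&1\end{pmatrix}$ violates (ii), although each strictly feasible LCP with this matrix has a unique solution.

### Trajectories for row sufficient matrices

For question (III), we need to know which central limits are locally maximal. Let $z^*$ solve ${\rm LCP}(q,M)$. For $i\notin\beta$, let $f_i$ be the form of the active inequality in the $i$th pair, and let $\bar f_i$ be its partner. Let $p_i(z)$ be the slack of the inactive inequality, so that $p_i$ is affine with linear part $\bar f_i$. Put

$$V\equiv\{d:f_i(d)=0,\ i\notin\beta\},\qquad V_0\equiv\{d\in V:d_\beta=0,\ (Md)_\beta=0\}.$$

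The next result tests local maximality by linear programming and a rank computation.

**Proposition 2** *Let $M$ be row sufficient. Then*

$$\dim V\ge\dim V_0+|\beta|. \tag{9}$$

*The solution $z^*$ is locally maximal if and only if $\beta_{\rm G}=\beta_{\rm H}=\beta$ and equality holds in (9).*

**Proof.** Apply Lemma 2(a) to the forms $f_i$, $i\notin\beta$, and set

$$W\equiv\{d:b_i(d)=0,\ i\notin\beta\}.$$

Then $W\subseteq V$, $\dim W=|\beta|$, and $W\cap V_0=\{0\}$. This proves (9), with equality exactly when $V=V_0\oplus W$. The remaining assertion is trivial if $\beta=\emptyset$, so assume otherwise.

The forms $b_i$, $i\in\beta$, are coordinates on $W$. In these coordinates, their partners are given by a square matrix $\widetilde M$. A dependence among these $2|\beta|$ forms on $W$ extends to a dependence on $\Re^n$ that uses only $b_i$ from each pair $i\notin\beta$. Hence $\widetilde M$ is row sufficient.

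Suppose that $V=V_0\oplus W$ and no inequality is singular. Then there is a $\xi>0$ with $\widetilde M\xi>0$. By Lemma 2(b), applied to $\widetilde M$ with $x=\xi$, the problem ${\rm LCP}(0,\widetilde M)$ has only the zero solution. The $W$-component of a tangent vector solves this problem. Thus $\mathcal T\subseteq V_0$, and $z^*$ is locally maximal.

Conversely, let $z^*$ be locally maximal. By Theorem 1, no inequality is singular. Since $\mathcal T\subseteq V_0$, the problem ${\rm LCP}(0,\widetilde M)$ has only the zero solution. By (F3), every LCP with matrix $\widetilde M$ is solvable. In other words, every affine space $d+W$ with $d\in V$ meets $\mathcal T$. Hence $V=V_0+W$. Q.E.D.

In the proof of our last theorem, part (a) follows the standard argument for $P_0$-matrices [10] once boundedness is established. The rescaling in part (c) is the one used for monotone problems in [12].

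**Theorem 4** *Let $M$ be row sufficient, and let ${\rm LCP}(q,M)$ be strictly feasible.*

*(a) For every $\omega>0$ and $\tau>0$, equation (2) has a unique strictly feasible solution. As $\tau\downarrow0$, it converges to a solution $\bar z(\omega)$ of the LCP.*

*(b) For all $\omega>0$ outside a set of measure zero, $\bar z(\omega)$ is locally maximal.*

*(c) Every locally maximal solution $z^*$ equals $\bar z(\omega^*)$ for some $\omega^*>0$ such that $\bar z(\omega)$ has the same support as $z^*$ for all $\omega$ near $\omega^*$.*

*In particular, these conclusions hold for every box problem with a row sufficient matrix.*

**Proof.** Let $z^0$ be strictly feasible, and put $\Phi(z)\equiv z\circ(Mz+q)$.

(a) We first show that strictly feasible points $z^\nu$ are bounded whenever $\Phi(z^\nu)$ is bounded. Otherwise, along a subsequence, $\|z^\nu\|\to\infty$ and $z^\nu/\|z^\nu\|\to a\ne0$. The vector $a$ is complementary, with $a\ge0$ and $Ma\ge0$. Whenever a form is positive at $a$, the slack of its partner tends to zero along $z^\nu$. For large $\nu$, the vector $x=z^0-z^\nu$ then contradicts Lemma 2(b).

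For strictly feasible $z$ and $z'$, Lemma 1 with the coordinate basis shows that

$$(Mz+q)\circ x+z'\circ Mx=0\quad\Longrightarrow\quad x=0.$$

Taking $x=z-z'$ shows that $\Phi$ is injective on the strictly feasible set. Taking $z'=z$ shows that its derivative is nonsingular there. The image of this set is therefore open, and by boundedness it is relatively closed in the positive orthant. So it is the whole positive orthant. Finally, for $\tau\le1$ the trajectory is a bounded semialgebraic curve, and such a curve has a limit as $\tau\downarrow0$.

(b) Fix a solution $z^*$ that is a central limit but is not locally maximal. By Propositions 1 and 2, inequality (9) is strict at $z^*$. Suppose that $\bar z=\bar z(\omega)$ has the same support as $z^*$, so that $\bar z\in z^*+V_0$. Along the trajectory $z(\tau)$,

$$f_i\!\left(\frac{z(\tau)-\bar z}{\tau}\right)=\frac{\omega_i}{p_i(z(\tau))}\longrightarrow\frac{\omega_i}{p_i(\bar z)},\qquad i\notin\beta .$$

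The vector of these limits lies in the range $R$ of the linear map $(f_i)_{i\notin\beta}$. Thus $(\omega_i)_{i\notin\beta}$ lies in the image of $(z^*+V_0)\times R$ under the polynomial map $(z,r)\mapsto p(z)\circ r$. The domain of this map has dimension

$$\dim V_0+n-\dim V<n-|\beta| .$$

Hence such weights $\omega$ form a null set. There are only finitely many supports, so (b) follows.

(c) By the proof of Proposition 2, $V=V_0\oplus W$. Let $U$ be a complement of $V$ in $\Re^n$. For $(c,d,h)\in V_0\times W\times U$, put

$$z\equiv z^*+c+sd+s^2h,\qquad\Psi(c,d,h,s)\equiv\Phi(z)/s^2 .$$

The map $\Psi$ extends polynomially to $s=0$, because

$$\Psi_i=p_i(z)f_i(h)\quad(i\notin\beta),\qquad\Psi_i=(d+sh)_i\,(M(d+sh))_i\quad(i\in\beta).$$

Since no inequality is singular, there is a $d^*\in W$ with $d^*_\beta>0$ and $(Md^*)_\beta>0$. Let $h^*$ be the $U$-component of $z^0-z^*$, so that $f_i(h^*)>0$ for $i\notin\beta$. Then $\omega^*\equiv\Psi(0,d^*,h^*,0)>0$.

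A vector $(c,d,h)$ in the kernel of the partial derivative of $\Psi$ with respect to its first three arguments at this point satisfies

$$[d^*,d]_\beta=0,\qquad f_i(h^*)\bar f_i(c)+p_i(z^*)f_i(h)=0\quad(i\notin\beta).$$

By the first equation, each pair in $\beta$ either vanishes at $d$ or has a negative product. Since $d\in W$, Lemma 1 gives $d=0$. The vector $c$ is complementary. By the second equation, $[c,-h]$ is positive at every index whose pair does not vanish at $c$. Lemma 2(b) gives $c=0$, and then $h\in V\cap U=\{0\}$.

By the implicit function theorem, the equation $\Psi=\omega$ has a solution $(c,d,h)$ near $(0,d^*,h^*)$ that depends continuously on $(\omega,s)$ near $(\omega^*,0)$. For small $s>0$, the corresponding point $z$ is strictly feasible. By (a), it is the point of the trajectory with $\tau=s^2$. Therefore $\bar z(\omega)=z^*+c(\omega,0)$. This point equals $z^*$ for $\omega=\omega^*$, and it has the same support as $z^*$ for nearby $\omega$. Q.E.D.

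Theorem 4 gives a nonconvex counterpart of the closing observation of [11]. Under its hypotheses, an inequality is strict at some solution if and only if it is strict at $\bar z(\omega)$ for a set of weights of positive measure. Example 2 shows that the null set in (b) cannot be omitted, and that "locally maximal" cannot be replaced by "maximally complementary". By Theorem 2, conclusion (c) fails in some box problem for every matrix that is not row sufficient.

Two related questions are not settled here. Theorem 3 concerns all central sequences, and the class of matrices may be larger if only trajectories with fixed weights are admitted. Also, we do not know whether the C-singular inequalities can be found in polynomial time for a matrix that is merely column sufficient.

## References

[1] M. Aganagić and R.W. Cottle, "A note on Q-matrices", *Mathematical Programming* 16 (1979) 374–377.

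[2] S. Basu and A. Mohammad-Nezhad, "On the convergence of critical points on real algebraic sets and applications to optimization", arXiv:2506.20565 (2025).

[3] A.B. Berkelaar, B. Jansen, K. Roos, and T. Terlaky, "Basis- and partition identification for quadratic programming and linear complementarity problems", *Mathematical Programming* 86 (1999) 261–282.

[4] R.W. Cottle and S.-M. Guu, "Two characterizations of sufficient matrices", *Linear Algebra and its Applications* 170 (1992) 65–74.

[5] R.W. Cottle, J.S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (Boston 1992).

[6] R.W. Cottle, J.S. Pang, and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", *Linear Algebra and its Applications* 114/115 (1989) 231–249.

[7] M.S. Gowda, "On the extended linear complementarity problem", *Mathematical Programming* 72 (1996) 33–50.

[8] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms", *Mathematical Programming* 60 (1993) 215–228.

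[9] T. Illés, J. Peng, C. Roos, and T. Terlaky, "A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems", *SIAM Journal on Optimization* 11 (2000) 320–340.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag (Berlin 1991).

[11] J.S. Pang and M. Fukushima, "Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints", *Computational Optimization and Applications* 13 (1999) 111–136.

[12] J. Stoer and M. Wechs, "On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems", *Numerische Mathematik* 81 (1999) 631–645.

[13] A.W. Tucker, "Dual systems of homogeneous linear relations", in H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems*, Princeton University Press (Princeton 1956) pp. 3–18.

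[14] H. Väliaho, "$P_*$-matrices are just sufficient", *Linear Algebra and its Applications* 239 (1996) 103–108.
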